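\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Gap}{\mathrm{Gap}_T}
\newcommand{\Ea}{\mathcal{E}^{actor}_{app}}
\newcommand{\Ec}{\mathcal{E}^{critic}_{app}}
\newcommand{\wo}[1]{\widetilde{\mathcal{O}}\left(#1\right)}
\newcommand{\bo}[1]{\mathcal{O}\left(#1\right)}

\title{Minimax Optimal Global Convergence for Average Reward Reinforcement Learning without Mixing Time Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
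\maketitle

\begin{abstract}
For average-reward policy gradient with general parameterization and unknown mixing time $\tau$, Patel et al.\ (2024) gave a global convergence rate of $\wo{\sqrt\tau\,T^{-1/4}}$, up to actor and critic approximation errors. Later work improved the dependence on $T$ to $T^{-1/2}$. We determine the optimal joint dependence on $T$ and $\tau$, and attain it with no critic error. Our method runs on one trajectory and converges at the rate $\wo{\sqrt{v\tau/T}}$, where $v\le5\tau$ is the variance rate of the cumulative reward. It is not given $\tau$, $v$, or the smallest Fisher eigenvalue. If some bounded critic has bounded error, then $v=\bo1$. When Fisher non-degeneracy is replaced by the recent assumption of exploratory conditioning, a variant attains $\wo{\tau^{3/2}/\sqrt T}$. Lower bounds show that both rates are minimax optimal up to logarithms, even among learners that know the mixing time.
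\end{abstract}

\section{Introduction}

A policy gradient (PG) method must decide how long an action continues to influence the rewards. In discounted reinforcement learning (RL), the discount factor settles this question. In average-reward RL, the relevant time scale is the mixing time $\tau$, which is rarely known. Too short a horizon biases the gradient, and too long a horizon inflates its variance.

Actor-critic methods avoid the choice by learning a value function. \citet{patel} analyzed the Multi-level Actor-Critic (MAC) of \citet{suttle}, which does not use $\tau$. With the best choice of its truncation level, their main theorem reads
\begin{equation}\label{eq:patel}
\Gap:=J^*-\frac1T\sum_{t=1}^T\E[J(\theta_t)]\le\sqrt{\Ea}+\Ec+\wo{\frac{\sqrt\tau}{T^{1/4}}},
\end{equation}
where $\Ea$ and $\Ec$ are the approximation errors of the actor and the critic. \citet{ganeshb} and \citet{naskara} reached $T^{-1/2}$, again with an additive critic error. These results do not identify the optimal dependence on $\tau$, and so they do not say whether a mixing time oracle would help.

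We show that in the minimax sense the oracle is worth at most logarithmic factors. Our contributions are the following.
\begin{itemize}
\item We introduce Multi-scale Natural Policy Gradient (MS-NPG) and replace the right side of \eqref{eq:patel} by $\sqrt{\Ea}+\wo{\sqrt{v\tau/T}}$. The method adapts to $\tau$, to the variance rate $v$, and to the Fisher conditioning. Even for the largest possible $v$, our rate is the square of the rate in \eqref{eq:patel}.
\item With critic weights bounded by $R_\omega$, we show that $v\le1+2R_\omega+2\Ec$. The factor $\sqrt\tau$ of \eqref{eq:patel} is thus preserved, and the critic error only multiplies a vanishing term.
\item Without Fisher non-degeneracy, under the compatibility and conditioning assumptions of \citet{naskarb}, we obtain $\wo{\tau^{3/2}/\sqrt T}$ with no oracle.
\item We prove matching lower bounds for both rates.
\end{itemize}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} describes the problem and the algorithm. Section~\ref{sec:analysis} states the guarantees. Complete proofs are in the Appendix.

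\begin{table}[t]
\centering
\caption{Global rates for general parameterizations under Fisher non-degeneracy. The actor error, logarithms and constants of the parameterization are omitted.}
\medskip
\resizebox{\textwidth}{!}{
\begin{tabular}{|c|c|c|c|c|}
\hline
Algorithm & Reference & Uses $\tau$ & Additive critic error & Rate\\\hline
PPGAE & \citet{bai} & Yes & No & $\mathrm{poly}(\tau,\tau_{hit})\,T^{-1/4}$\\
MAC & \citet{patel} & No & Yes & $\sqrt\tau\,T^{-1/4}$\\
PHAPG & \citet{ganesha} & Yes & No & $\mathrm{poly}(\tau,\tau_{hit})\,T^{-1/2}$\\
MLMC-NAC & \citet{ganeshb} & No & Yes & $\mathrm{poly}(\tau)\,T^{-1/2}$\\\hline
MS-NPG & Theorem~\ref{thm:main}(a) & No & No & $\sqrt{v\tau}\,T^{-1/2}$\\
Lower bound & Theorem~\ref{thm:lower}(a) & Allowed & No & $\sqrt{v\tau}\,T^{-1/2}$\\\hline
\end{tabular}}
\end{table}

\section{Related Works}\label{sec:related}

\textbf{Policy Gradient.} The KL potential argument for natural policy gradient is due to \citet{agarwal}. It was developed by \citet{liu} and carried to average rewards by \citet{bai}. \citet{mondal} and \citet{ganeshb} showed that it needs only a small bias and a bounded second moment of the estimated direction, and we use this observation. The critic-free method of \citet{ganesha} attains $T^{-1/2}$ but needs the mixing time and the hitting time $\tau_{hit}$. For linear function approximation, \citet{arda} obtain a sample complexity cubic in $\tau$, with a matching lower bound for estimating the critic. Our lower bounds concern policy optimization itself.

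\citet{naskarb} proved that if Fisher non-degeneracy and bounded transferred error are imposed at every parameter, then every policy is already within $\sqrt{\Ea}$ of the optimum. They proposed exploratory regression and one-sided compatibility instead, and obtained the rate $\wo{T^{-1/2}}$ for fixed problem parameters. We adopt both notions, and impose our assumptions only on a set containing the iterates. Unlike them, we restrict attention to finite spaces and bounded scores.

\textbf{Mixing Time.} The trade-off in the gradient horizon was studied by \citet{baxter}. \citet{dorfman} used multi-level Monte Carlo (MLMC) to adapt to unknown mixing in stochastic optimization. Our use of MLMC to debias a nonlinear estimator follows \citet{blanchet} and \citet{asi}. To choose the horizon, we borrow hard thresholding from \citet{donoho} and the comparison rule of \citet{lepski}. For tabular problems, sharp mixing dependence and variance-dependent bounds are known \citep{jin,wang,zamir}, but they scale with the number of states.

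\section{Problem Formulation}\label{sec:problem}

\subsection{Average Reward Policy Optimization}

Consider a finite Markov decision process $(\mathcal S,\mathcal A,P,r)$ with $r\in[0,1]$. The learner follows one trajectory and observes rewards $r_i=r(s_i,a_i)$. The policies $\pi_\theta(a|s)$ are positive and continuously differentiable in $\theta\in\R^q$, with scores $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$.

When the state kernel $P_\theta$ is ergodic, let $d^\theta$ be its stationary law and $J(\theta)$ the average reward. The value and advantage functions are
\[
V^\theta(s)=\sum_{i\ge0}\E[r_i-J(\theta)\mid s_0=s],\qquad
A^\theta(s,a)=r(s,a)-J(\theta)+\E[V^\theta(s')\mid s,a]-V^\theta(s).
\]
Fix a comparator policy $\pi^*$, for example an optimal one. Let $d^*$ be a stationary state law of $\pi^*$, let $\nu^*$ be the corresponding state-action law, and put $J^*=\E_{\nu^*}[r]$. Stationarity gives the performance difference identity
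\begin{equation}\label{eq:pdl}
J^*-J(\theta)=\E_{\nu^*}[A^\theta].
\end{equation}
Throughout, $\Theta\subseteq\R^q$ is a fixed set that contains all iterates almost surely.

\begin{definition}[Mixing time and variance rate]
Set
\[
\tau=\sup_{\theta\in\Theta}\min\Big\{i\ge1:\max_s\|P_\theta^i(s,\cdot)-d^\theta\|_{TV}\le\tfrac14\Big\},\qquad
v=1\vee\sup_{\theta\in\Theta,\,N\ge1}\frac1N\mathrm{Var}_\theta\Big(\sum_{i=1}^Nr_i\Big),
\]
where the variance is taken under the stationary chain.
\end{definition}
We use the standard consequence \citep[Section 4.5]{levin}
\begin{equation}\label{eq:mix}
\max_s\|P_\theta^i(s,\cdot)-d^\theta\|_{TV}\le2^{-\lfloor i/\tau\rfloor}.
\end{equation}

\subsection{Compatible Regression}

For a known action distribution $\beta_\theta(\cdot|s)$, define
\begin{gather*}
\Sigma_\theta(s)=\E_{a\sim\beta_\theta(\cdot|s)}[\psi_\theta\psi_\theta^\top],\qquad
\Sigma_\theta=\E_{s\sim d^\theta}[\Sigma_\theta(s)],\\
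g_\theta=\E_{s\sim d^\theta,\,a\sim\beta_\theta(\cdot|s)}[\psi_\theta A^\theta],\qquad
w_\theta=\Sigma_\theta^\dagger g_\theta .
\end{gather*}
Thus $\psi_\theta^\top w_\theta$ is the least-squares fit of $A^\theta$, and $\Sigma_\theta w_\theta=g_\theta$. In the \emph{on-policy case} $\beta_\theta=\pi_\theta$, the matrix $\Sigma_\theta$ is the Fisher matrix and $w_\theta$ is the natural gradient. In the \emph{exploratory case} of \citet{naskarb}, $\beta_\theta$ is arbitrary.

\subsection{Direction Estimation without a Horizon}\label{sec:est}

Let $T\ge2$ be the number of iterations and $B$ a bound on the scores. Let $L$ be the least even integer with $T_{\max}:=2^L\ge T$, and put $\ell=10L$.

Fix $\theta$ and a \emph{level} $j\in\{0,\dots,L\}$, and write $n=2^j$. The level-$j$ estimator first runs $\pi_\theta$ for $2n$ steps. It discards the first $n$ steps and numbers the rest $1,\dots,n$, with scores $\psi_i=\psi_\theta(s_i,a_i)$. If $n<8$, it returns $\hat w_j=0$. Otherwise it returns
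\[
\hat w_j=\mathrm{clip}\big(\hat\Sigma^\dagger\hat g\big),\qquad \hat\Sigma=\frac1n\sum_{i=1}^n\Sigma_\theta(s_i).
\]
Here $\mathrm{clip}$ is the projection onto the centered ball of radius $\sqrt n/B$ in the on-policy case and $n/B$ in the exploratory case. It remains to define $\hat g$.

\textbf{On-policy case.} For each \emph{scale} $N\in\{1,2,4,\dots,n/8\}$, cut the $n$ steps into $n/(8N)$ frames, each consisting of eight blocks of length $N$. Let $\Psi_{k,p}$ and $G_{k,p}$ be the sums of the scores and of the rewards in block $p$ of frame $k$. Put
\begin{gather*}
U_k=\tfrac12\Psi_{k,3}+\Psi_{k,4},\qquad Y_k=G_{k,6}-G_{k,1},\\
\hat g_N=\frac8n\sum_kU_kY_k,\qquad \rho_N=\frac{16B}{n}\Big(\ell N\sum_kY_k^2\Big)^{1/2}.
\end{gather*}
The vector $\hat g_N$ measures the effect of an action on rewards between $N$ and $4N$ steps later. We keep it only if it exceeds the observed noise level $\rho_N$:
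\begin{equation}\label{eq:ghat}
\hat g=\hat g_0+\sum_N\hat g_N\one\{\|\hat g_N\|>\rho_N\},\qquad
\hat g_0=\frac2n\sum_{k=1}^{n/2}\psi_{2k-1}(r_{2k-1}+r_{2k}).
\end{equation}

\textbf{Exploratory case.} For each scale $N\in\{1,2,4,\dots,n\}$, continue the trajectory with $n/N$ probes. A probe runs $\pi_\theta$ for $N$ steps and reaches a state $s$. It draws $a\sim\beta_\theta(\cdot|s)$ and a fair sign $\epsilon$. It executes $a$ if $\epsilon=1$, and a fresh action from $\pi_\theta$ otherwise. It then follows $\pi_\theta$ for $N-1$ more steps and outputs $2\epsilon\,\psi_\theta(s,a)G$, where $G$ is the sum of its last $N$ rewards.

Let $\bar g_N$ be the mean output at scale $N$, and put $\lambda_N=7BN\sqrt{\ell N/n}$. We take $\hat g=\bar g_N$ for the least $N$ such that $\|\bar g_N-\bar g_{N'}\|\le2\lambda_{N'}$ for all scales $N'\ge N$.

\subsection{Multi-scale Natural Policy Gradient}

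MS-NPG takes $T$, $B$, $\theta_1$, any step scale $\eta>0$, and a map $\Pi:\R^q\to\R^q$, such as the identity or a projection onto $\Theta$. It starts with budget $\Lambda=1/B$, base level $b=0$ and counter $S=0$. For $t=1,\dots,T$:
\begin{enumerate}
\item Draw $I_t\in\{0,\dots,L\}$ independently, with $\Pr(I_t\ge j)=2^{-j}$. Run the estimators of levels $0,\dots,I_t$ at $\theta_t$, one after another, to obtain $\hat w_{t,0},\dots,\hat w_{t,I_t}$.
\item Set $h_t=2^{I_t}\hat w_{t,I_t}-\sum_{j=b}^{I_t-1}2^j\hat w_{t,j}$ if $I_t\ge b$, and $h_t=0$ otherwise. Add $\|h_t\|^2$ to $S$.
\item If $S\le\Lambda^2$, \emph{accept} the step: $\theta_{t+1}=\Pi(\theta_t+\eta h_t/\Lambda)$.
\item Otherwise \emph{restart}: set $\theta_{t+1}=\theta_1$ and $S=0$, and increase $b$ by one. If now $b>L/2$, set $b=0$ and double $\Lambda$.
\end{enumerate}
A restart does not reset the environment. Level $j$ is run with probability $2^{-j}$. It costs $2^{j+1}$ transitions in the on-policy case and at most $2^{j+1}(j+2)$ in the exploratory case. The expected total number of transitions is therefore $\bo{T\log T}$ and $\bo{T\log^2T}$, respectively.

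\section{Global Convergence Analysis}\label{sec:analysis}

\subsection{Preliminaries}

From now on, $\lesssim$ and $\mathcal O$ hide only absolute constants. Define
\[
K(\theta)=\E_{s\sim d^*}\big[KL(\pi^*(\cdot|s)\,\|\,\pi_\theta(\cdot|s))\big],\qquad D=K(\theta_1),
\]
and note that $\nabla K(\theta)=-\E_{\nu^*}[\psi_\theta]$.

\begin{assumption}\label{as:1}
The kernel $P_\theta$ is ergodic for all $\theta\in\Theta$, and $\tau<\infty$.
\end{assumption}

\begin{assumption}\label{as:2}
For all $\theta\in\Theta$ and $x\in\R^q$, we have $\|\psi_\theta(s,a)\|\le B$ for all $(s,a)$, $\|\nabla K(\theta)\|\le B_*$, and
\[
K(\Pi(\theta+x))\le K(\theta)+\langle\nabla K(\theta),x\rangle+\tfrac{R_*}2\|x\|^2 .
\]
\end{assumption}

If the scores are bounded by $B$ and $R$-Lipschitz, as in \citet{patel}, this holds with $B_*=B$ and $R_*=R$ for any $\Pi$ that does not increase $K$. The identity is one such map. Another fixes a known set $\Theta\supseteq\{K\le D\}$ and sends all other points to $\theta_1$.

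\begin{assumption}\label{as:3}
There are $c_0>0$ and $\delta\ge0$ such that $\E_{\nu^*}[A^\theta-c_0\psi_\theta^\top w_\theta]\le\delta$ for all $\theta\in\Theta$.
\end{assumption}

This is the one-sided compatibility of \citet{naskarb}. The transferred error bound $\E_{\nu^*}[(A^\theta-\psi_\theta^\top w_\theta)^2]\le\Ea$ implies it with $c_0=1$ and $\delta=\sqrt{\Ea}$.

\begin{assumption}\label{as:4}
There is $\mu\in(0,B^2]$ such that, for all $\theta\in\Theta$, every nonzero eigenvalue of $\Sigma_\theta$ is at least $\mu$.
\end{assumption}

In the on-policy case, Assumptions~\ref{as:1}--\ref{as:4} follow from those behind \eqref{eq:patel}. They do not force the initial policy to be near-optimal: the instances of Theorem~\ref{thm:lower} have $\delta=0$ and a suboptimal $\theta_1$.

The following quantities appear only in the analysis. Put $\kappa=B^2/\mu$, and let $n_0$ be the least power of two with $n_0\ge32\ell^2\kappa\tau$. Let $\bar v=v$ in the on-policy case and $\bar v=\tau^2$ in the exploratory case.

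\begin{lemma}\label{lem:v}
Under Assumption~\ref{as:1},
\[
v\le1+2\sup_{\theta\in\Theta}\|V^\theta\|_{L^2(d^\theta)}\le5\tau .
\]
For $\theta\in\Theta$, we have $|A^\theta|\le5\tau$ and $w_\theta^\top\Sigma_\theta w_\theta\le25\tau^2$. In the on-policy case, $w_\theta^\top\Sigma_\theta w_\theta\le v$.
\end{lemma}

The next lemma is our main estimate.

\begin{lemma}\label{lem:mse}
Let Assumptions~\ref{as:1}, \ref{as:2} and \ref{as:4} hold. For every $\theta\in\Theta$, every starting state, and every level with $n_0\le2^j\le T_{\max}$,
\[
\E\|\hat w_j-w_\theta\|^2\lesssim\frac{\ell^4B^2\,\bar v\tau}{\mu^2\,2^j}.
\]
\end{lemma}

\subsection{Global Convergence Guarantee}

We first give a general framework. It converts mean squared error bounds that hold only above an unknown level into a global rate. Write
\[
\Gamma=c_0\Big(\frac D\eta+\eta R_*+B_*\Big),\qquad \cC=\frac{\Gamma B}{\mu}.
\]

\begin{lemma}\label{lem:frame}
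Let Assumptions~\ref{as:1}--\ref{as:3} hold, and run MS-NPG with estimators satisfying $\|\hat w_j\|\le2^j/B$. Suppose there are $\cV\ge B^{-2}$ and $b_*\in\{0,\dots,L/2\}$ such that, for every $\theta\in\Theta$ and every starting state,
\begin{enumerate}
\item[(i)] $\E\|\hat w_j-w_\theta\|^2\le2^{-j}\cV$ for $b_*\le j\le L$;
\item[(ii)] $2^{b_*}\|w_\theta\|^2\le\cV$;
\item[(iii)] $\sum_{j<b_*}2^j\|\hat w_j\|\le\sqrt{T\cV}$ almost surely.
\end{enumerate}
Then $\Gap\le\delta+\bo{\Gamma L^3\sqrt{\cV/T}}$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:1}--\ref{as:4} hold.
\begin{enumerate}
\item[(a)] In the on-policy case, if $T\ge n_0^2$, then MS-NPG satisfies
\[
J^*-\frac1T\sum_{t=1}^T\E[J(\theta_t)]\le\delta+\bo{\cC\sqrt{\frac{v\tau}{T}}\,\log^5T}.
\]
With $v$ replaced by $\tau$, this holds for every $T\ge2$.
\item[(b)] In the exploratory case, if $T\ge n_0^2$, then MS-NPG satisfies
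\[
J^*-\frac1T\sum_{t=1}^T\E[J(\theta_t)]\le\delta+\bo{\cC\,\frac{\tau^{3/2}}{\sqrt T}\,\log^5T}.
\]
\end{enumerate}
\end{theorem}

\textit{Proof sketch.} The on-policy gradient is a sum over lags of score-reward correlations, and \eqref{eq:ghat} splits this sum into dyadic scales. At scales beyond the mixing time, the scores and the rewards in $\hat g_N$ are nearly independent, so the threshold removes all these scales with high probability. Each shorter scale costs a squared error of $\wo{B^2v\tau/n}$, whether it is kept or removed. This leads to Lemma~\ref{lem:mse}.

Randomizing the level gives $h_t$ the bias of the longest rollout at logarithmic expected cost. Levels below $\log_2n_0$ can have a large variance. The restarts cycle through the base levels, which costs only logarithmic factors compared with omitting those levels. Appendix~\ref{app:main} completes the proof.

\begin{corollary}\label{cor:critic}
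Consider the on-policy case, with Assumptions~\ref{as:1}, \ref{as:2} and \ref{as:4} and transferred error at most $\Ea$. Suppose there are features with $\|\phi(s)\|\le1$ and weights with $\|\omega^*(\theta)\|\le R_\omega$ such that $\|\phi^\top\omega^*(\theta)-V^\theta\|_{L^2(d^\theta)}\le\Ec$ on $\Theta$. Then, for $T\ge n_0^2$,
\[
\Gap\le\sqrt{\Ea}+\bo{\cC\sqrt{\frac{(1+R_\omega+\Ec)\,\tau}{T}}\,\log^5T}.
\]
\end{corollary}

\textbf{Remark.} Corollary~\ref{cor:critic} is the direct counterpart of \eqref{eq:patel}. The critic only has to exist, since the algorithm never sees $\phi$. For fixed $\kappa$, the condition $T\ge n_0^2$ asks that $T$ exceed $\tau^2$ up to logarithms. Below that order, \eqref{eq:patel} is itself trivial. We do not use smoothness of $J$, whose constant could hide further powers of $\tau$.

\textbf{Discussion on Practicality.} The only constant that MS-NPG needs is $B$, a property of the chosen policy class. Every $\eta>0$ is allowed, and the choice affects only $\cC$. On the other hand, the method solves $q\times q$ linear systems, which MAC does not. We have not optimized the logarithmic factors.

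\subsection{Lower Bounds}

A \emph{learner} chooses actions by any history-dependent rule and then outputs some $\hat\theta\in\Theta$. It uses $n$ transitions, or a number drawn in advance with mean at most $n$. It knows the family of MDPs from which the instance is taken, including the bounds on $\tau$ and $v$. Outputting a uniformly random iterate makes MS-NPG such a learner.

\begin{theorem}\label{thm:lower}
Fix $\cC_0>0$ and powers of two $1\le W\le H$ with $H\ge4$. In each case below, there is a policy class $\{\pi_\theta\}_{\theta\in\Theta}$ and, for all large $n$, a finite family of MDPs with the stated property. Every member satisfies Assumptions~\ref{as:1}--\ref{as:4} with zero transferred error, $\cC\le\cC_0$ and $\tau=\bo H$, where $\pi^*$ is the best policy in the class.
\begin{enumerate}
\item[(a)] In the on-policy case, every member has $\|V^\theta\|_{L^2(d^\theta)}\le W$ on $\Theta$ and $v\le3W$. Every learner has, on some member,
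\[
J^*-\E[J(\hat\theta)]\gtrsim\cC_0\sqrt{WH/n}.
\]
\item[(b)] In the exploratory case with uniform $\beta_\theta$, every learner has, on some member,
\[
J^*-\E[J(\hat\theta)]\gtrsim\cC_0H^{3/2}/\sqrt n.
\]
\end{enumerate}
\end{theorem}

Hence both bounds of Theorem~\ref{thm:main} are optimal, up to logarithms, as functions of the quantities that appear in them. So is Corollary~\ref{cor:critic}, because the zero critic has error at most $W$ in part (a). In particular, when $v$ is of order $\tau$, no learner attains $\cC\sqrt{\tau/T}$. The dimension $q$ of the hard instances grows with $H$. We do not claim that the exponent of $\tau$ is optimal when $q$ is also held fixed.

\section{Conclusion and Further Work}

We have given global convergence rates for average-reward policy gradient that contain no critic error, need no mixing time oracle, and are minimax optimal up to logarithms. The optimal dependence on $\tau$ in fixed dimension is not settled here. It would also be useful to extend the method to unbounded scores and to avoid its linear solves.

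\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:v}}

Fix $\theta\in\Theta$, drop it from the notation, and take the chain to be stationary. By \eqref{eq:mix}, $|V|\le\sum_{i\ge0}2^{-\lfloor i/\tau\rfloor}=2\tau$. Hence $|A|\le1+4\tau\le5\tau$.

The variables $\Delta_i=r_i-J+V(s_{i+1})-V(s_i)$ have mean zero given the history up to $s_i$, and
\begin{equation}\label{eq:poisson}
\sum_{i=1}^k(r_i-J)=\sum_{i=1}^k\Delta_i+V(s_1)-V(s_{k+1}).
\end{equation}
Multiply by $r_0-J$ and take expectations. Since $\mathrm{Var}(r_0)\le1/4$, Cauchy--Schwarz gives $\sum_{i=1}^k\mathrm{Cov}(r_0,r_i)\le\|V\|_{L^2}$. Therefore
\[
\mathrm{Var}\Big(\sum_{i=1}^Nr_i\Big)=N\,\mathrm{Var}(r_0)+2\sum_{k=1}^{N-1}\sum_{i=1}^k\mathrm{Cov}(r_0,r_i)\le N\big(\tfrac14+2\|V\|_{L^2}\big),
\]
which proves the bounds on $v$.

A least-squares fit is an orthogonal projection, so $w^\top\Sigma w$ is at most the second moment of $A$ under the regression distribution. That moment is always at most $25\tau^2$. In the on-policy case, $A(s_i,a_i)=\E[\Delta_i\mid s_i,a_i]$ and \eqref{eq:poisson} give
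\[
\E[A^2]\le\E[\Delta_1^2]=\lim_{k\to\infty}\frac1k\mathrm{Var}\Big(\sum_{i=1}^kr_i\Big)\le v.\tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:mse}}

Fix $\theta\in\Theta$ and $n=2^j\in[n_0,T_{\max}]$. Put $M=2\ell\tau$ and $\zeta=2^{-\ell}$. Then
\[
e^{-\ell}\le\zeta\le n^{-10},\qquad n\ge16\ell\kappa M .
\]
By \eqref{eq:mix}, the $n$ retained on-policy steps can be coupled with a stationary trajectory so that the two agree except with probability $\zeta$. In Sections~\ref{app:on} and~\ref{app:mat} we compute with the stationary trajectory. Section~\ref{app:comb} accounts for the coupling.

\subsection{Supporting Results}

We use two published inequalities.
\begin{itemize}
\item \citep[Theorem 3.5]{pinelis} If $X_i$ are martingale differences in a Euclidean space and $\|X_i\|\le x_i$ for constants $x_i$, then
\begin{equation}\label{eq:pinelis}
\Pr\Big(\Big\|\sum_iX_i\Big\|>\Big(2\ell\sum_ix_i^2\Big)^{1/2}\Big)\le2e^{-\ell}.
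\end{equation}
\item \citep[Theorem 1.1]{tropp} If $X_1,\dots,X_m$ are independent $p\times p$ matrices with $0\preceq X_i\preceq B^2I$ and $\E X_i\succeq\mu I$, then
\begin{equation}\label{eq:tropp}
\Pr\Big(\lambda_{\min}\Big(\sum_iX_i\Big)\le\frac{m\mu}2\Big)\le p\,e^{-m\mu/(8B^2)}.
\end{equation}
\end{itemize}
We also need a standard blocking argument.

\begin{lemma}\label{lem:block}
Consider a stationary state-action trajectory of length $n$.
\begin{enumerate}
\item[(a)] Take $p$ intervals, each starting at least $M$ steps after the last index of the previous one. Their joint law is within $p\zeta$ in total variation of the product of their marginals.
\item[(b)] Cut the trajectory into $m$ frames of length $f=n/m$. Let $X_k$ be a fixed vector-valued function evaluated on frame $k$, with $\|X_k\|\le x$. Then
\[
\E\Big\|\frac1m\sum_kX_k-\E X_1\Big\|^2\le\frac{2M+3f}{n}\,\E\|X_1\|^2+2\zeta x^2 .
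\]
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the history up to $(s_i,a_i)$. A state at time $i+M$ or later is obtained from $s_{i+1}$ by at least $M-1\ge\ell\tau$ transitions of $P_\theta$. So the conditional law of the trajectory from that time on is within $\zeta$ of the stationary law. Induction on the intervals gives (a).

For (b), expand the square. For each $k$, at most $2M/f+3$ indices $k'$ satisfy $|k-k'|<M/f+1$. Each of these covariances is at most $\E\|X_1\|^2$. For any other pair $k<k'$, the conditional mean of $X_{k'}$ given frame $k$ is within $2\zeta x$ of $\E X_1$. Its covariance is thus at most $2\zeta x^2$.
\end{proof}

\subsection{The On-policy Estimate of $g$}\label{app:on}

\textbf{Means.} The scores $\psi_i$ are martingale differences. With $c_i=\E[\psi_0r_i]$, we therefore have $g=\sum_{i\ge0}c_i$. By \eqref{eq:mix}, $\|c_i\|\le B2^{-\lfloor(i-1)/\tau\rfloor}$ for $i\ge1$.

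The mean of $\hat g_0$ is $\sum_{i=0}^1c_i$. Since block 1 precedes blocks 3 and 4, $\E[U_kG_{k,1}]=0$. Two blocks of length $N$ whose indices differ by $p$ contain $(N-|i-pN|)_+$ pairs of times at lag $i$. Hence
\[
\E\hat g_N=\sum_{i\ge0}\varphi(i/N)\,c_i,\qquad \varphi(x)=(1-|x-2|)_++\tfrac12(1-|x-3|)_+ .
\]
The function $\varphi$ equals $x-1$ on $[1,2]$, equals $2-x/2$ on $[2,4]$, and vanishes elsewhere. In particular, $\varphi(x)+\varphi(x/2)=1$ on $[2,4]$.

Call a scale \emph{short} if $N<M$ and \emph{long} otherwise. The largest short scale $\bar N$ satisfies $2\bar N\ge M$. The sum of $\varphi(i/N)$ over short scales is $0$ for $i\le1$, is $1$ for $2\le i\le2\bar N$, and always lies in $[0,1]$. Consequently,
\begin{equation}\label{eq:bias}
\Big\|\E\hat g_0+\sum_{N<M}\E\hat g_N-g\Big\|\le\sum_{i>M}\|c_i\|\le2B\tau\zeta .
\end{equation}

\textbf{Long scales.} Let $N\ge M$. From each frame take three intervals: block 1, blocks 3--4, and block 6. These intervals satisfy the separation condition of Lemma~\ref{lem:block}(a).

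Under the product of their marginals, condition on all the $Y_k$. The scores in blocks 3--4 remain martingale differences. Thus $\sum_kU_kY_k$ is a martingale with $2N$ increments of norm at most $B|Y_k|$ for each $k$. By \eqref{eq:pinelis}, its norm exceeds $2B(\ell N\sum_kY_k^2)^{1/2}$ with probability at most $2\zeta$. This is exactly the event $\|\hat g_N\|>\rho_N$.

Under the stationary law, the event has probability at most $(n+2)\zeta$. So, except with probability $2n^2\zeta$, no long scale is kept, and $\hat g$ equals
\[
\tilde g=\hat g_0+\sum_{N<M}\hat g_N\one\{\|\hat g_N\|>\rho_N\}.
\]

\textbf{Short scales.} Let $N<M$. The two reward sums in $Y_k$ have equal means and variances at most $Nv$, so $\E Y_k^2\le4Nv$. It follows that
\[
\E\rho_N^2\le128\,\ell B^2vN/n .
\]
Put $X_k=U_kY_k/N$, so that $\hat g_N$ is the average of the $X_k$ and $\|X_k\|\le2BN$. By \eqref{eq:pinelis}, $\|U_k\|^2\le4\ell B^2N$ except with probability $2\zeta$. Hence
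\[
\E\|X_k\|^2\le16\ell B^2v+8B^2N^2\zeta\lesssim\ell B^2v .
\]
Lemma~\ref{lem:block}(b) with $f=8N$ gives $\E\|\hat g_N-\E\hat g_N\|^2\lesssim\ell B^2vM/n$. The same bound holds for $\hat g_0$, using $f=2$ and $x=2B$.

Thresholding changes $\hat g_N$ by at most $\rho_N$, and there are at most $L$ scales. Minkowski's inequality and \eqref{eq:bias} now give
\begin{equation}\label{eq:gon}
\E\|\tilde g-g\|^2\lesssim L^2\,\frac{\ell B^2vM}{n}\lesssim\frac{\ell^4B^2v\tau}{n}.
\end{equation}

\subsection{The Exploratory Estimate of $g$}

Let $N\ge M$, and let $X$ be the output of a probe at scale $N$. Given the earlier history, the probed state $s$ has a law within $\zeta$ of $d^\theta$. Given also $(s,a)$, the mean of $X$ is
\[
\psi(s,a)\sum_{i=0}^{N-1}\big(\E[r_i\mid s_0=s,a_0=a]-\E[r_i\mid s_0=s]\big).
\]
The corresponding infinite sum is $A(s,a)$. By \eqref{eq:mix}, the omitted tail has absolute value at most $4\tau\zeta$. Since $|A|\le5\tau$, the mean of $X$ given the earlier history is within $14B\tau\zeta\le BN/\sqrt n$ of $g$.

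After subtracting their conditional means, the $n/N$ outputs are martingale differences of norm at most $4BN$. By \eqref{eq:pinelis}, except with probability $2\zeta$,
\[
\|\bar g_N-g\|\le4BN\sqrt{2\ell N/n}+BN/\sqrt n\le\lambda_N .
\]
Except with probability $2n\zeta$, this holds for all scales $N\ge M$.

Let $N_*<2M$ be the least such scale. On this event $N_*$ passes the selection test, because $\lambda_N$ increases with $N$. The selected scale is then at most $N_*$, so $\|\hat g-\bar g_{N_*}\|\le2\lambda_{N_*}$. Therefore
\begin{equation}\label{eq:gex}
\|\hat g-g\|^2\le9\lambda_{N_*}^2\lesssim\frac{\ell^4B^2\tau^3}{n}.
\end{equation}

\subsection{The Estimate of $\Sigma$}\label{app:mat}

Since $d^\theta$ is positive, the range of each $\Sigma(s)$ lies in the range of $\Sigma$. That space has dimension at most $\mathrm{tr}(\Sigma)/\mu\le\kappa$.

Split $\{1,\dots,n\}$ into residue classes modulo $M$. Each class has at least $8\ell\kappa$ elements. Apply Lemma~\ref{lem:block}(a) and \eqref{eq:tropp} to each class, on the range of $\Sigma$. Except with probability $M(n+\kappa)\zeta\le2n^2\zeta$, we obtain
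\begin{equation}\label{eq:cond}
\mathrm{range}(\hat\Sigma)=\mathrm{range}(\Sigma),\qquad\|\hat\Sigma^\dagger\|\le2/\mu .
\end{equation}
By Lemma~\ref{lem:v},
\[
\E\|\Sigma(s_i)w\|^2\le B^2w^\top\Sigma w\lesssim B^2\bar v,\qquad \|\Sigma(s_i)w\|^2\le B^4\|w\|^2\lesssim B^2\kappa\bar v .
\]
Lemma~\ref{lem:block}(b) with $f=1$ gives
\begin{equation}\label{eq:sw}
\E\|(\hat\Sigma-\Sigma)w\|^2\lesssim B^2\bar vM/n .
\end{equation}

\subsection{Combining the Bounds}\label{app:comb}

By Lemma~\ref{lem:v}, $\|w\|\le\sqrt{5\kappa\tau}/B\le\sqrt{n_0}/B$ in the on-policy case, and $\|w\|\le5\tau\sqrt\kappa/B\le n_0/B$ in the exploratory case. So $w$ lies in the clipping ball, and clipping cannot increase the error.

Let $\mathcal G$ be the event that the coupling succeeds, that \eqref{eq:cond} holds, and that $\hat g=\tilde g$ (on-policy case) or \eqref{eq:gex} holds (exploratory case). Then $\Pr(\mathcal G^c)\lesssim n^2\zeta$. On $\mathcal G$,
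\[
\hat\Sigma^\dagger\hat g-w=\hat\Sigma^\dagger\big[(\hat g-g)-(\hat\Sigma-\Sigma)w\big].
\]
Off $\mathcal G$, the error of $\hat w_j$ is at most $2n/B$. By \eqref{eq:gon}--\eqref{eq:sw},
\[
\E\|\hat w_j-w\|^2\lesssim\frac{\ell^4B^2\bar v\tau}{\mu^2n}+\frac{n^4\zeta}{B^2}.
\]
The last term is at most $1/(nB^2)\le B^2/(\mu^2n)$, which completes the proof. \hfill$\square$

\section{Proof of Lemma~\ref{lem:frame}}

Let $\E_t$ denote expectation given the history before iteration $t$. That history determines $\theta_t$ and the current base level $b_t$. Write $w_t=w_{\theta_t}$ and $p_t=-\nabla K(\theta_t)$.

For the analysis, generate all of $\hat w_{t,0},\dots,\hat w_{t,L}$ independently of $I_t$, and let the actual trajectory continue from the end of level $I_t$. This does not change the law of the algorithm.

\textbf{Moments.} Put
\[
\chi_{t,j}=2^j\big(\one\{I_t=j\}-\one\{I_t>j\}\big),\qquad Z_t^b=\sum_{j=b}^L\chi_{t,j}\hat w_{t,j},
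\]
so that $h_t=Z_t^{b_t}$. Direct calculation gives
\[
\E\chi_{t,j}=\one\{j=L\},\qquad\E\chi_{t,j}^2=2^j,\qquad\sum_{j\ge b}\chi_{t,j}=2^b\one\{I_t\ge b\}.
\]
Thus $\E_th_t=\E_t\hat w_{t,L}$, whatever the base level. By (i),
\begin{equation}\label{eq:hbias}
\|\E_th_t-w_t\|\le\sqrt{\cV/T}.
\end{equation}

Let $\xi_t=\sum_{j\ge b_*}|\chi_{t,j}|\,\|\hat w_{t,j}-w_t\|$. Independence, (i) and Minkowski's inequality give $\E_t\xi_t^2\le(L+1)^2\cV$. For $b\ge b_*$,
\[
\|Z_t^b\|\le2^b\one\{I_t\ge b\}\|w_t\|+\xi_t .
\]
By (ii), this yields $\E_t\|Z_t^{b_*}\|^2\lesssim L^2\cV$. It also yields $\|Z_t^b\|\le2\sqrt{T\cV}+\xi_t$ for $b_*\le b\le L/2$, since $2^{L/2}\le2\sqrt T$. For $b<b_*$, (iii) gives $\|Z_t^b\|\le\|Z_t^{b_*}\|+\sqrt{T\cV}$.

Define
\[
Z_{\rm sum}=\Big(\sum_{t=1}^T\|Z_t^{b_*}\|^2\Big)^{1/2},\qquad Z_{\max}=\max_{t\le T}\|h_t\| .
\]
The preceding bounds show that $Z_{\max}\le3\sqrt{T\cV}+(\sum_t\xi_t^2)^{1/2}$. By Jensen's inequality,
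\begin{equation}\label{eq:Z}
\E Z_{\rm sum}+\E Z_{\max}\lesssim L\sqrt{T\cV}.
\end{equation}

\textbf{One epoch.} An \emph{epoch} is a maximal run of iterations with the same pair $(\Lambda,b)$. It starts at $\theta_1$, and all its steps are accepted except possibly the last. By Assumption~\ref{as:2}, an accepted step satisfies
\[
\langle p_t,h_t\rangle\le\frac\Lambda\eta\big(K(\theta_t)-K(\theta_{t+1})\big)+\frac{\eta R_*}{2\Lambda}\|h_t\|^2 .
\]
The accepted steps have $\sum\|h_t\|^2\le\Lambda^2$, and $K\ge0$. A step that causes a restart contributes at most $B_*Z_{\max}$. Hence
\begin{equation}\label{eq:epoch}
\sum_{t\in\text{epoch}}\langle p_t,h_t\rangle\le\Lambda\Big(\frac D\eta+\eta R_*\Big)+B_*Z_{\max}.
\end{equation}

\textbf{All epochs.} A budget $\Lambda$ is doubled only after the epoch $(\Lambda,b_*)$ has ended in a restart, which forces $\Lambda<Z_{\rm sum}$. Every budget is therefore at most $\max\{1/B,2Z_{\rm sum}\}$. Each budget is used in at most $L/2+1$ epochs, so the sum of $\Lambda$ over all epochs is $\bo{L(1/B+Z_{\rm sum})}$.

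The bound $\|\hat w_j\|\le2^j/B$ gives $Z_{\rm sum}\le2T_{\max}^{5/2}/B$ surely. So there are $\bo L$ budgets and $\bo{L^2}$ epochs. Summing \eqref{eq:epoch} and using \eqref{eq:Z} and $1/B\le\sqrt\cV$, we obtain
\[
c_0\,\E\sum_{t=1}^T\langle p_t,h_t\rangle\lesssim\Gamma L^3\sqrt{T\cV}.
\]
Finally, \eqref{eq:pdl}, Assumption~\ref{as:3} and \eqref{eq:hbias} give
\[
J^*-J(\theta_t)\le\delta+c_0\langle p_t,w_t\rangle\le\delta+c_0\E_t\langle p_t,h_t\rangle+c_0B_*\sqrt{\cV/T}.
\]
Taking expectations and averaging over $t$ proves the lemma. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:critic}}\label{app:main}

Suppose $T\ge n_0^2$. Take $b_*=\log_2n_0\le L/2$ and
\[
\cV=C\,\frac{\ell^4B^2\bar v\tau}{\mu^2}=C\,\frac{\ell^4\kappa^2\bar v\tau}{B^2},
\]
with $C$ a large absolute constant. We check the conditions of Lemma~\ref{lem:frame}.

Condition (i) is Lemma~\ref{lem:mse}. Condition (ii) holds because $n_0\lesssim\ell^2\kappa\tau$ and, by Lemma~\ref{lem:v}, $\|w_\theta\|^2\lesssim\kappa\bar v/B^2$. For (iii), clipping bounds the square of the sum by
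\[
\frac{n_0^3}{B^2}\le\frac{Tn_0}{B^2}\quad\text{(on-policy)},\qquad
\frac{n_0^4}{B^2}\le\frac{Tn_0^2}{B^2}\quad\text{(exploratory)}.
\]
Each is at most $T\cV$ in its case. Since $\Gamma L^3\sqrt\cV\lesssim\cC L^5\sqrt{\bar v\tau}$, both displayed bounds of the theorem follow.

For arbitrary $T\ge2$ in the on-policy case, take $b_*=0$ and $\cV=C\ell^4\kappa^2\tau^2/B^2$. For $2^j\ge n_0$, condition (i) follows from Lemma~\ref{lem:mse} and $v\le5\tau$. For $2^j<n_0$, both $\hat w_j$ and $w_\theta$ have norm at most $\sqrt{n_0}/B$, so
\[
2^j\|\hat w_j-w_\theta\|^2\le4n_0^2/B^2\le\cV .
\]
Condition (ii) follows from the same norm bound, and (iii) is empty. This proves the last claim of part (a).

In the setting of Corollary~\ref{cor:critic}, the triangle inequality gives $\|V^\theta\|_{L^2(d^\theta)}\le R_\omega+\Ec$. Lemma~\ref{lem:v} then gives $v\le1+2R_\omega+2\Ec$, and part (a) applies with $c_0=1$ and $\delta=\sqrt{\Ea}$. \hfill$\square$

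\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Common Structure}

Both families are indexed by $u\in\{\pm1\}^q$ and have two actions. Take $\Theta=[-\alpha,\alpha]^q$ with $\alpha\le1$, $\theta_1=0$ and $\eta=\alpha\sqrt q$. Let $\Pi$ be coordinatewise clipping to $\Theta$.

Each \emph{decision state} carries a context $x\in\{1,\dots,q\}$, and the policy there depends only on $\theta_x$. In all other states the policy is uniform and the action has no effect, so the score and the advantage vanish. The best parameter in $\Theta$ will be $\alpha u$.

\textbf{Constants.} In both families, $K(\theta)=\sum_xK_x(\theta_x)$, where each $K_x$ is convex and has minimum value zero at $\alpha u_x$. Suppose $K_x''\le R_*$ on $[-\alpha,\alpha]$. Extend each $K_x$ beyond this interval by its tangent lines. The sum of the extensions is $R_*$-smooth, agrees with $K$ on $\Theta$, and is not increased by $\Pi$. Hence Assumption~\ref{as:2} holds with $B_*=2R_*\alpha\sqrt q$. Also $D\le R_*\alpha^2q/2$. With $c_0=1$,
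\begin{equation}\label{eq:C}
\cC\le\tfrac72R_*\alpha\sqrt q\,B/\mu .
\end{equation}

\textbf{Testing.} We use Assouad's method \citep[Chapter 2]{tsybakov}. Let $\mathbb P_u$ be the law of the interaction, let $u^x$ be $u$ with coordinate $x$ flipped, and put
\[
\mathrm{err}_u(\theta)=\frac1q\,\#\{x:u_x\theta_x\le0\}.
\]
For every $u$ and $x$,
\[
\mathbb P_u(u_x\hat\theta_x\le0)+\mathbb P_{u^x}(u_x\hat\theta_x\ge0)\ge1-\|\mathbb P_u-\mathbb P_{u^x}\|_{TV}.
\]
Averaging and applying the inequalities of Pinsker and Jensen gives
\begin{equation}\label{eq:assouad}
\frac1{q2^q}\sum_{u,x}KL(\mathbb P_u\|\mathbb P_{u^x})\le\frac12
\quad\Longrightarrow\quad\max_u\E_u[\mathrm{err}_u(\hat\theta)]\ge\frac14 .
\end{equation}
We also use that two Bernoulli laws with means $p,p'\in[1/4,3/4]$ have divergence at most $\frac{16}3(p-p')^2$. The bounds on the numbers of observed bits below are affine in the number of transitions. By conditioning, they also cover a random number drawn in advance with mean at most $n$.

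\subsection{The On-policy Family}

Choose an integer $q\ge\max\{H,\cC_0^2\}$, and set
\[
\alpha=\frac{\cC_0}{19\sqrt q},\qquad\gamma=\frac1{10}\sqrt{\frac{Wq}{nH}}.
\]
Take $n$ large enough that $\gamma H^2\le W/4$, which implies $\gamma H\le1/4$. The process starts in a waiting state $\circ$ and repeats three phases.
\begin{enumerate}
\item \emph{Waiting.} It leaves $\circ$ with probability $1/H$ per step.
\item \emph{Decisions.} For $H$ steps, it presents independent uniform contexts $x_1,\dots,x_H$ and receives actions $a_1,\dots,a_H\in\{\pm1\}$.
\item \emph{Payout.} For $H$ steps, the reward is a bit $y$. The bit is drawn afresh at steps $1,W+1,2W+1,\dots$ of this phase, with mean $\frac12+\gamma\sum_{i=1}^Hu_{x_i}a_i$. The process then returns to $\circ$.
\end{enumerate}
The reward is $1/2$ in the first two phases. The state records the position in the cycle, the contexts and actions of the current cycle, and the current bit. The policy is $\pi_\theta(a|x)=e^{a\theta_x}/(2\cosh\theta_x)$, with score $(a-\tanh\theta_x)e_x$.

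\textbf{Mixing.} The chain is irreducible and has a self-loop. From any state it reaches $\circ$ within $2H$ steps. It then stays there until time $2H$ with probability at least $(1-1/H)^{2H}\ge1/16$. So $P_\theta^{2H}$ contracts total variation by the factor $15/16$, and $\tau=\bo H$.

\textbf{Values.} Each phase has stationary mass $1/3$, and each context has mass $1/(3q)$. An action affects only the means of the $H$ payout rewards in its cycle. Thus
\[
J(\theta)=\frac12+\frac{\gamma H}{3q}\sum_xu_x\tanh\theta_x,\qquad A^\theta=\psi_\theta^\top(\gamma Hu).
\]
The fit is exact, and $\alpha u$ is optimal in $\Theta$. Since $\tanh\alpha\ge3\alpha/4$,
\begin{equation}\label{eq:gapa}
J^*-J(\theta)\ge\tfrac14\alpha\gamma H\,\mathrm{err}_u(\theta)\qquad(\theta\in\Theta).
\end{equation}
The Fisher matrix is $\mathrm{diag}(1-\tanh^2\theta_x)/(3q)$. We may take $B=2$, $\mu=1/(8q)$ and $R_*=1/(3q)$. Then \eqref{eq:C} gives $\cC\le19\alpha\sqrt q=\cC_0$.

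The difference $V^\theta(s)-V^\theta(\circ)$ is the expected sum of $r_i-J(\theta)$ before the chain reaches $\circ$. In the expected sum of $r_i-1/2$, the current bit contributes at most $W/2$ in absolute value, and later bits at most $\gamma H^2$. Also $|J(\theta)-1/2|\le\gamma H/3$. Hence
\[
|V^\theta(s)-V^\theta(\circ)|\le W/2+\tfrac53\gamma H^2\le W.
\]
Since $V^\theta$ has stationary mean zero, $\|V^\theta\|_{L^2(d^\theta)}\le W$. Lemma~\ref{lem:v} gives $v\le3W$.

\textbf{Information.} Only the laws of the payout bits depend on $u$. At most $n/H$ decision phases are completed, and each is followed by $H/W$ bits. The number $N_x$ of occurrences of context $x$ in a given phase is binomial with parameters $(H,1/q)$, whatever the learner does. So $\E N_x^2\le2H/q$.

Flipping $u_x$ changes the mean of each bit by at most $2\gamma N_x$. By the chain rule,
\[
KL(\mathbb P_u\|\mathbb P_{u^x})\le\frac nH\cdot\frac HW\cdot\frac{64}3\gamma^2\cdot\frac{2H}q<\frac12 .
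\]
By \eqref{eq:assouad} and \eqref{eq:gapa}, some member has expected gap at least $\alpha\gamma H/16\gtrsim\cC_0\sqrt{WH/n}$.

\subsection{The Exploratory Family}

This family adapts the slowly switching chains used in tabular lower bounds \citep{jaksch,jin}. Choose an integer $q\ge\cC_0^2H^2$, and set
\[
\alpha=\frac{\cC_0H}{168\sqrt q},\qquad\gamma=\frac1{10}\sqrt{\frac{Hq}n}.
\]
Take $n\ge H$ large enough that $\gamma\le1/4$.

There are $q$ decision states with reward $1/2$, and two payout states $y\in\{0,1\}$ with reward $y$. The process starts in a decision state. In decision state $x$, action $0$ leads to a uniform decision state. Action $1$ leads to the payout state $y$, drawn with mean $1/2+\gamma u_x$. A payout state is left with probability $1/H$ per step, for a uniform decision state.

The policy is $\pi_\theta(1|x)=p_x:=e^{\theta_x}/(H+e^{\theta_x})$, with score $(a-p_x)e_x$. On $\Theta$ we have $1/3\le Hp_x\le3$ and $p_x\le1/2$.

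\textbf{Mixing.} The chain is ergodic. From any state, with probability bounded below by an absolute constant, it reaches a decision state within $H$ steps, enters payout state $1$ within $H$ further steps, and stays there until time $2H$. As before, $\tau=\bo H$.

\textbf{Values.} The decision states have equal stationary masses, with total
\[
m_\theta=\Big(1+\frac Hq\sum_xp_x\Big)^{-1}\ge\frac14 .
\]
Consequently, $|J(\theta)-1/2|\le(1-m_\theta)\gamma\le3\gamma/4$. The advantage is
\[
A^\theta(x,a)=(a-p_x)z_x,\qquad z_x=H\big(\tfrac12+\gamma u_x-J(\theta)\big).
\]
So the fit is exact, and $u_xz_x\ge\gamma H/4$.

Let $p_x^*$ be the probabilities at $\alpha u$. By \eqref{eq:pdl},
\[
J(\alpha u)-J(\theta)=\frac{m_{\alpha u}}q\sum_x(p_x^*-p_x)z_x .
\]
Every term is nonnegative on $\Theta$, so $\alpha u$ is optimal. Since $dp_x/d\theta_x=p_x(1-p_x)\ge1/(6H)$,
\begin{equation}\label{eq:gapb}
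J^*-J(\theta)\ge\tfrac1{96}\alpha\gamma\,\mathrm{err}_u(\theta)\qquad(\theta\in\Theta).
\end{equation}
For uniform $\beta_\theta$, the matrix $\Sigma_\theta$ is diagonal with entries $m_\theta(p_x^2+(1-p_x)^2)/(2q)\ge1/(16q)$. We may take $B=1$, $\mu=1/(16q)$ and $R_*=3/(Hq)$. Then \eqref{eq:C} gives $\cC\le168\alpha\sqrt q/H=\cC_0$.

\textbf{Information.} The expected number of exits from payout states is at most $n/H$. So the expected number of bits drawn is at most $1+n/H\le2n/H$. Each bit depends on one coordinate of $u$. By the chain rule, for every $u$,
\[
\frac1q\sum_xKL(\mathbb P_u\|\mathbb P_{u^x})\le\frac1q\cdot\frac{2n}H\cdot\frac{64}3\gamma^2<\frac12 .
\]
By \eqref{eq:assouad} and \eqref{eq:gapb}, some member has expected gap at least $\alpha\gamma/384\gtrsim\cC_0H^{3/2}/\sqrt n$. \hfill$\square$

\end{document}
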